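# Searching for Quiet Points: Optimal Regret Slopes When the Noise Vanishes at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

In black-box optimization, the noise variance is often bounded by a power $z$ of the simple regret. For $z=1$ and a nondegenerate optimum, existing algorithms reach simple regret about $1/n$ and polylogarithmic cumulative regret. We ask whether an algorithm can do better by spending evaluations on finding points where the noise is unusually low.

We determine exactly how much this gains. (i) For $z=1$ in dimension $d$, the optimal simple regret slope is $-1-2/d$ for Gaussian noise, and $-1-\min(1-2/p,\,2/d)$ when the $p$-th moment is controlled. The slope $-1$ is thus optimal only for $p=2$. (ii) For Gaussian noise, cumulative regret can be kept bounded as soon as $z>d/(d+2)$, and this threshold cannot be lowered. (iii) For every $z\in[0,2)$ and every finite order of smoothness, we characterize the attainable pairs of simple and cumulative regret slopes.

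*Keywords:* Noisy optimization, vanishing noise, lower bounds

## 1. Introduction

Noisy optimization is the minimization of $F(x)=\mathbb E_\omega f(x,\omega)$ from random evaluations $f(x,\omega)$. Astete-Morales et al. (2016) analyze it when the variance is $O((F(x)-\min F)^z)$. Their algorithm, INOA, resamples a fixed pattern of points around its iterate, and benefits from the lower noise as it approaches the optimum.

The same assumption implies that every neighborhood of the optimum contains points whose noise is far below the bound valid on the whole neighborhood. This paper measures the value of looking for them. We first fix the setting and review earlier work, then explain the method and state the result.

### 1.1. Framework

The domain is $\mathcal D=[0,1]^d$. At time $t$, an algorithm chooses $x_t\in\mathcal D$ from its past observations and internal randomness. It observes $f(x_t,\omega_t)$, with the $\omega_t$ i.i.d., and recommends $\tilde x_t\in\mathcal D$.

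**Objective functions.** Let $x^*$ be the minimizer, $F^*=F(x^*)$ and $\Delta=F-F^*$. We always assume that, for some $a,b>0$,
$$a\|x-x^*\|^2\le \Delta(x)\le b\|x-x^*\|^2 .\tag{1}$$
For an integer $k\ge2$, the class $\mathcal F_k$ consists of the $C^k$ functions that satisfy Eq. 1 with $x^*$ interior to $\mathcal D$. Convexity is not required.

**Noise models.** Let $\xi_x=f(x,\omega)-F(x)$ and $z\in[0,2)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

- Model $(M_p)$, for $p\in[2,\infty]$: there is $V$ such that $\|\xi_x\|_p\le V\Delta(x)^{z/2}$ for all $x$.
- Model $(K)$, bounded kurtosis: $(M_2)$ holds, and there is $K$ such that $\|\xi_x\|_4\le K\|\xi_x\|_2$ for all $x$.

Model $(M_2)$ is that of Astete-Morales et al., with $z$ real. Model $(K)$ contains all its Gaussian instances. The noise level is only bounded from above: it may be discontinuous, and it may vanish far from $x^*$.

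**Criteria.** Fix $\delta\in(0,1/2)$. Let $SR_n$, $CR_n$ and $UR_n$ be the $1-\delta$ quantiles of $\Delta(\tilde x_n)$, $\sum_{t\le n}\Delta(x_t)$ and $\|x_n-x^*\|$. The simple regret slope is $s(SR)=\limsup_n \log SR_n/\log n$. The cumulative regret slope $s(CR)$ and the uniform rate $s(UR)$ are defined likewise. The problem stays fixed as $n$ grows, so a lower bound needs one problem that is hard at infinitely many times.

The letter $C$ denotes constants that may depend on the problem and change from line to line.

### 1.2. State of the art

For $z=0$, finite differences attain the simple regret slope $-(k-1)/k$, which is optimal (Fabian, 1967; Chen, 1988; Polyak and Tsybakov, 1990). The optimal cumulative regret slope is $1/2$ (Shamir, 2013).

For $z=1$, Rolet and Teytaud (2010) and Astete-Morales et al. (2016) obtain $s(SR)=-1$ and $s(CR)=0$. Decock and Teytaud (2013) prove the corresponding uniform rate optimal among algorithms that obey a locality assumption.

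The case $z=1$ has since been studied in bandit theory. Under sub-Gaussian noise, Lumbreras and Tomamichel (2024) obtain regret $O(\log^3n)$ for linear bandits on the sphere, and point out that the usual lower bound arguments fail in their model. Zhan et al. (2025) treat convex functions with quadratic growth. They get polylogarithmic regret and $\|x_n-x^*\|=\tilde O(n^{-1/2})$, which under Eq. 1 is again the slope $-1$. For a Bernoulli model from quantum tomography, Lumbreras et al. (2024) prove that expected regret is $\Omega(\log n)$.

The closest idea to ours is Corollary 3.3 of Zhan et al. If the noise level is itself convex with quadratic growth, it can replace the objective, with the same rate. That requires a lower bound on the noise, which we do not have. Tree search methods adapt to an unknown noise range (Bartlett et al., 2019) or to the variances at prescribed points (Li et al., 2021), but do not select points for their low noise. To our knowledge, no slope below $-1$ was known for $z=1$ in any of the models above.

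### 1.3. Motivation & key ideas

Suppose $x^*$ lies in a cube of side $\ell$. Among $N$ grid points, one has noise $O((\ell N^{-1/d})^z)$. The quietest grid point need not be close to $x^*$, but it is a good place to measure $F$. Averaging $N$ evaluations there gives accuracy $\ell^zN^{-1/2-z/d}$. Shrinking the cube requires accuracy $\ell^2$, which suggests the regret
$$\ell^2\approx N^{-(1+2z/d)/(2-z)}.$$

The difficulty is that a point may look quiet while having rare large deviations that move its mean. We handle this with a knockout tournament on a dyadic tree, in which each round probes rarer events. Matches are played between neighbors. A point that eliminates the best candidate early must therefore be close to $x^*$ too, and so has small tails.

Several tools are borrowed. We use the median of means (Nemirovsky and Yudin, 1983), truncation of heavy tails (as in Bubeck et al., 2013), and equal budgets across elimination rounds (Karnin et al., 2013). The lower bound combines a testing argument with a hitting argument. Du and Hong (2026) use these two separately, for constant variance.

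### 1.4. Summary of results

Define
$$\kappa=\begin{cases}\min(1-2/p,\ 2z/d)&\text{in }(M_p),\\ 2z/d&\text{in }(K),\end{cases}\qquad\qquad \gamma=\frac{1+\kappa}{2-z},\tag{2}$$
$$\Phi(c)=\max\left\{\gamma,\ \min\left(z+(1-z)c,\ \frac{k-1}{k-z}\right)\right\}.$$

**Theorem 1.1 (Attainable slopes).** *Fix $d\ge1$, $k\ge2$, $z\in[0,2)$ and one of the noise models. Let $c\in[0,1]$ and $r\ge0$. There is an algorithm with $s(CR)\le c$ and $s(SR)\le-r$ on every problem of the model with $F\in\mathcal F_k$ if and only if*
$$c\ge1-\gamma\qquad\text{and}\qquad r\le\Phi(c).$$
*These conditions remain necessary for strongly convex $F$ with $F^*=0$ and, in model $(K)$, for Gaussian noise.*

The exponent $\kappa$ is the gain from quiet points. It is positive whenever $z>0$, except in $(M_2)$. We also prove three statements that need only Eq. 1:

- The slopes $s(SR)\le-\gamma$ and $s(CR)\le\max(0,1-\gamma)$ are attained together.
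- If $\gamma>1$, cumulative regret over the infinite horizon can be kept bounded, with any prescribed probability below one.
- One algorithm with no parameters attains $s(SR)\le-\gamma$ in all the models at once.

## 2. The Quiet Point Algorithm (QPA)

Section 2.1 describes the algorithm in terms of an estimation routine and states what the routine must achieve. Section 2.2 constructs such a routine.

### 2.1. General framework

All cubes are closed and parallel to the axes. The routine $\mathrm{Est}(Q,J,L)$ receives a cube $Q$ and positive integers $J$ and $L$. It returns a point $\hat x\in Q$ and a pessimistic estimate $U$ of $F(\hat x)$.

> **Algorithm 1 (QPA).**
> **Input:** an integer $B\ge2$ and sequences $(J_i)$, $(L_i)$.
>
> Set $Q_0=\mathcal D$. For $i=0,1,2,\dots$:
> 1. Recommend the center of $Q_i$, a cube of side $2^{-i}$.
> 2. Cut $Q_i$ into $B^d$ equal cubes and call $\mathrm{Est}(\cdot,J_i,L_i)$ on each.
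> 3. Let $\hat x$ be the returned point with the smallest $U$.
> 4. Choose a cube $Q_{i+1}\subset Q_i$ of side $2^{-i-1}$ containing $Q_i\cap(\hat x+[-2^{-i-2},2^{-i-2}]^d)$.

With $N=2^{dJ}$, put
$$\rho_J=\big((J+1)N^{-1-\kappa}\big)^{1/(2-z)}=(J+1)^{1/(2-z)}N^{-\gamma}.$$

**Definition 2.1 (Pessimistic estimation assumption, PE).** *The routine satisfies PE on a problem if the following two conditions hold.*

*First, it makes a deterministic number of evaluations, between $N$ and $260L(J+1)N$, all in $Q$.*

*Second, there are $C_0,J_0$ such that for every cube $Q\subset\mathcal D$ of side $\ell$, every $J\ge J_0$ and every $L$, with probability at least $1-5Ne^{-L}$,*
$$\Delta(\hat x)\le 2(U-F^*)+C_0\rho_J,\tag{3}$$
$$x^*\in Q\ \Longrightarrow\ U-F^*\le C_0(\ell^2+\rho_J).\tag{4}$$

Eq. 3 prevents a bad point from looking good. Eq. 4 demands accuracy only in a cube that contains the optimum.

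### 2.2. A routine verifying the PE assumption

Let $Z_x=|f(x,\omega)-f(x,\omega')|$, with $\omega,\omega'$ independent, and let $u_j=2^{-dj}/32$. A *test of $x$ at level $j$* draws $4L/u_j$ fresh copies of $Z_x$ and returns the $L$-th largest, denoted $T_j(x)$.

> **Example 1 (Tournament).** The cells of level $j\in\{0,\dots,J\}$ are the dyadic subcubes of $Q$ of side $\ell2^{j-J}$.
> 1. The champion of a cell of level $0$ is its center $x$. Test it at level $0$ and give it the score $T_0(x)^2$.
> 2. For $j=1,\dots,J$, the champion $x$ of a cell of level $j$ is the one with the lowest score among the champions of its $2^d$ children. Test it at level $j$. If $2^{-dj}T_j(x)^2$ exceeds its score, this becomes its score.
> 3. Let $\hat x$ be the champion of $Q$ and $S$ its score. Draw $4L$ fresh blocks of $N$ evaluations at $\hat x$. Let $\hat\mu$ be a median of the block averages.
> 4. Return $\hat x$ and $U=\hat\mu+2W$, where $W=4\sqrt{2^{d+1}(J+1)S/N}$.

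The routine does not use $z$, $p$, or any constant of the problem.

**Property 2.1.** *Under Eq. 1, the tournament satisfies PE in each noise model, with $\kappa$ as in Eq. 2.*

**Proof.** Each level costs $256LN$ evaluations and the final blocks cost $4LN$, so the first condition holds.

For $u\in(0,1)$, let $q_x(u)=\inf\{t\ge0:\mathbb P(Z_x>t)\le u\}$. Markov's inequality gives
$$q_x(u)\le2\|\xi_x\|_p\,u^{-1/p}.\tag{5}$$
Call a test *correct* if $q_x(u_j)\le T_j(x)\le q_x(u_j/32)$. There are at most $2N$ tests. By Lemmas B.1 and B.2, with probability at least $1-5Ne^{-L}$, all of them are correct and
$$|\hat\mu-F(\hat x)|\le W+4\|\xi_{\hat x}\|_p\,N^{1/p-1}.\tag{6}$$
In model $(K)$ we take $p=4$ in Eq. 6. We work on this event.

**Step 1: the score in model $(M_p)$.** We claim that
$$x^*\in Q\ \Longrightarrow\ S\le C\ell^{2z}N^{-\kappa}.\tag{7}$$
Choose nested cells containing $x^*$, one per level. Let $y_j$ be the champion of the cell of level $j$, and $S_j$ its score after the test of that level. Before this test its score was at most $S_{j-1}$. Thus, with $S_{-1}=0$,
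$$S_j\le\max\big(S_{j-1},\,2^{-dj}T_j(y_j)^2\big).$$
Since $\|y_j-x^*\|\le\sqrt d\,\ell2^{j-J}$, Eqs. 1 and 5 give
$$2^{-dj}T_j(y_j)^2\le C\ell^{2z}\,2^{-2z(J-j)}\,2^{-dj(1-2/p)}.\tag{8}$$
We have $2z\ge d\kappa$ and $1-2/p\ge\kappa$. The right side is therefore at most $C\ell^{2z}2^{-d\kappa J}$, which proves Eq. 7.

**Step 2: the score in model $(K)$.** Write $\sigma_x=\|\xi_x\|_2$. Then $\mathbb EZ_x^2=2\sigma_x^2$ and $\mathbb EZ_x^4\le16K^4\sigma_x^4$. If $\sigma_x>0$, the Paley–Zygmund inequality gives $\mathbb P(Z_x>\sigma_x)\ge1/(16K^4)$.

Fix $j_0$ with $u_{j_0}<1/(16K^4)$, so that $q_x(u_{j_0})\ge\sigma_x$ for every $x$. Once $x$ has been tested at level $j_0$,
$$\text{the score of }x\text{ is at least }2^{-dj_0}\sigma_x^2.\tag{9}$$
On the other hand, Eq. 5 with $p=4$ gives $2^{-dj}T_j(x)^2\le128K^2\,2^{-dj/2}\sigma_x^2$. Hence there is $j_1\ge j_0$, depending only on $K$ and $d$, such that tests above level $j_1$ never change a score.

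If $x^*\in Q$ and $J\ge j_1$, it follows that $S\le S_{j_1}$. Eq. 8 with $p=2$ bounds $S_{j_1}$ by $C\ell^{2z}2^{-2z(J-j_1)}$. This is Eq. 7 with $\kappa=2z/d$.

**Step 3: conclusion.** Let $E$ be the last term of Eq. 6. In $(M_p)$ we have $1-1/p\ge(1+\kappa)/2$, so Young's inequality gives
$$E\le C\Delta(\hat x)^{z/2}\rho_J^{1-z/2}\le\tfrac12\Delta(\hat x)+C\rho_J.$$
In $(K)$, Eq. 9 gives $E\le C\sqrt S\,N^{-3/4}\le W$ for $J$ large enough. In both models, whether or not $x^*\in Q$,
$$|\hat\mu-F(\hat x)|\le2W+\tfrac12\Delta(\hat x)+C\rho_J.$$
Consequently
$$\tfrac12\Delta(\hat x)-C\rho_J\ \le\ U-F^*\ \le\ \tfrac32\Delta(\hat x)+4W+C\rho_J.$$
The left inequality gives Eq. 3. If $x^*\in Q$, then $\Delta(\hat x)\le bd\ell^2$, and Eq. 7 gives $W\le C\ell^z\rho_J^{1-z/2}\le C(\ell^2+\rho_J)$. This proves Eq. 4. □

## 3. Convergence Rates of QPA

From now on QPA uses the tournament. Section 3.1 analyzes a single run. Section 3.2 removes the need to know the constants, and Section 3.3 adds smoothness.

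### 3.1. Rates for the different noise models

**Lemma 3.1 (One iteration).** *There is $B_0$ such that the following holds. If $B\ge B_0$, $J_i\ge\log_2B$, $\rho_{J_i}\le4^{-i}/B_0$ and $x^*\in Q_i$, then $x^*\in Q_{i+1}$ with conditional probability at least $1-5B^d2^{dJ_i}e^{-L_i}$.*

**Proof.** Take $B_0=\max(2,2^{J_0},80C_0/a)$. With the stated probability, Eqs. 3 and 4 hold in all $B^d$ calls. The selected $U$ is at most that of a subcube containing $x^*$. Hence
$$a\|\hat x-x^*\|^2\le2C_0(4^{-i}B^{-2}+\rho_{J_i})+C_0\rho_{J_i}\le5C_04^{-i}/B_0 .$$
So $\|\hat x-x^*\|\le2^{-i-2}$. □

The *tuned schedule* takes for $J_i$ the least integer $J\ge\log_2B$ with $\rho_J\le4^{-i}/B$, and sets
$$L_i=\left\lceil\log\big(5B^{d+2}2^{dJ_i+i+1}\big)\right\rceil .$$

**Theorem 3.2.** *Assume Eq. 1 and one of the noise models. Run QPA with the tuned schedule and $B\ge B_0$. There is a constant $C_B$ such that, with probability at least $1-B^{-2}$, $x^*$ belongs to every $Q_i$ and*
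$$\Delta(x_n)+\Delta(\tilde x_n)\le C_B\,n^{-\gamma}(\log n)^C\quad\text{for all }n\ge2.\tag{10}$$
*If also $B^{-2}\le\delta$, then*
$$s(UR)\le-\gamma/2,\qquad s(SR)\le-\gamma,\qquad s(CR)\le\max(0,1-\gamma),$$
*and $\sup_nCR_n<\infty$ when $\gamma>1$.*

**Proof.** The failure probabilities in Lemma 3.1 sum to at most $\sum_iB^{-2}2^{-i-1}=B^{-2}$.

Let $m_i$ be the number of evaluations in iteration $i$. The definition of $J_i$ gives $J_i=O(i+\log B)$ and $2^{dJ_i}\ge4^{i/\gamma}$. By minimality, either $J_i-1<\log_2B$ or $\rho_{J_i-1}>4^{-i}/B$. In both cases,
$$4^{i/\gamma}\le m_i\le(B+i)^C\,4^{i/\gamma},\tag{11}$$
with $C$ independent of $B$ and $i$.

Suppose evaluation $n$ belongs to iteration $i$. The lower bound in Eq. 11 gives $i=O(\log n)$, and the upper bound gives $4^{-i}\le(B+i)^Cn^{-\gamma}$. When $x^*\in Q_i$, we have $\Delta\le bd\,4^{-i}$ on $Q_i$. This proves Eq. 10. The remaining claims follow from Eq. 1 and summation over $n$. □

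### 3.2. Application: unknown constants and unknown noise model

**Corollary 3.3.** *Assume Eq. 1.*

*(i) There is an algorithm, depending only on $d,z,\kappa$, with $s(SR)\le-\gamma$ and $s(CR)\le\max(0,1-\gamma)$ on every problem of the model.*

*(ii) There is an algorithm, depending only on $d$, with $s(SR)\le-\gamma$ on every problem of every model.*

**Proof.** Both algorithms work in epochs $B=2,3,\dots$. Each epoch restarts QPA with parameter $B$ and outputs the center of its last cube. This output is recommended until the next epoch ends.

(i) Epoch $B$ performs $B$ iterations of the tuned schedule. Call it *successful* if $x^*\in Q_B$. For $B\ge B_0$ this has probability at least $1-B^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many epochs fail.

Put $\nu_B=4^{B/\gamma}$. By Eq. 11, epoch $B$ has length $\nu_B^{1+o(1)}$. If it succeeds, its output has regret $O(4^{-B})=O(\nu_B^{-\gamma})$, and its evaluations have total regret at most
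$$C\sum_{i<B}m_i4^{-i}\le\nu_B^{\max(0,1-\gamma)+o(1)}.$$
The claimed exponents thus hold almost surely, and hence for the quantiles.

(ii) Epoch $B$ performs $B^2$ iterations with $J_i=B$ and $L_i=B^2$. Its length is $2^{dB+o(B)}$. Let $i^*$ be the first $i$ with $4^{-i}<B_0\rho_B$. Then $i^*=O(B)$, so $i^*\le B^2$ for large $B$.

By Lemma 3.1, $x^*\in Q_{i^*}$ with probability at least $1-5B^{d+2}2^{dB}e^{-B^2}$, which tends to one. The cubes are nested, so the output lies in $Q_{i^*}$ whatever the later iterations do. Its regret is then at most $bdB_0\rho_B=2^{-d\gamma B+o(B)}$. □

### 3.3. Application: the smooth case

When $z<1$, smoothness can make distant evaluations useful. We exploit it by the classical method of local polynomial fitting.

**Corollary 3.4 (Sufficiency in Theorem 1.1).** *For each $c\in[\max(0,1-\gamma),1]$, there is an algorithm with $s(CR)\le c$ and $s(SR)\le-\Phi(c)$ on every problem of the model with $F\in\mathcal F_k$.*

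**Proof.** If $\Phi(c)=\gamma$, use Corollary 3.3(i). This covers $z\ge1$, since then $z+(1-z)c\le z\le1/(2-z)\le\gamma$.

Otherwise $z<1$ and
$$\Phi(c)=1-2\alpha(1-z),\qquad\text{where }2\alpha=\max\left(1-c,\frac1{k-z}\right).$$
From $\Phi(c)>\gamma\ge1/(2-z)$ we get $2\alpha<1/(2-z)\le\gamma$.

Fix points $e_1,\dots,e_m$ in the unit ball on which interpolation by polynomials of degree at most $k-1$ is uniquely solvable. Extend epoch $B$ of Corollary 3.3(i) as follows. Let $y$ be its output, $\nu=\nu_B$ and $\sigma=\nu^{-\alpha}$. Evaluate each point $y+\sigma e_j$ exactly $\lceil\nu\rceil$ times, and let $P$ interpolate the averages. The new output is a minimizer $\hat y$ of $P$ on the closed ball $\mathcal B(y,\sigma)$. If this ball is not contained in $\mathcal D$, spend the same number of evaluations at $y$ and output $y$.

Consider a successful epoch with $B$ large. Then $\|y-x^*\|=O(\nu^{-\gamma/2})=o(\sigma)$, so the ball contains $x^*$ and lies in $\mathcal D$. The extra regret is $O(\nu\sigma^2)=O(\nu^c)$. This gives $s(CR)\le c$.

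Let $\eta$ be the largest absolute error among the $m$ averages. Conditionally on $y$, $\mathbb E\eta^2\le C\sigma^{2z}/\nu$. At the nodes, $P$ differs from the degree $k-1$ Taylor polynomial of $F$ at $y$ by at most $C\sigma^k+\eta$. Rescaling to the unit ball and using the equivalence of norms on polynomials, we obtain
$$\sup_{\mathcal B(y,\sigma)}\|\nabla P-\nabla F\|\le C(\sigma^{k-1}+\eta/\sigma).$$
Optimality of $\hat y$ gives $\langle\nabla P(\hat y),\hat y-x^*\rangle\le0$. Eq. 1 gives $\nabla^2F(x^*)\succeq2aI$, so $\langle\nabla F(\hat y),\hat y-x^*\rangle\ge a\|\hat y-x^*\|^2$ for large $B$. Subtracting,
$$\|\hat y-x^*\|\le C(\sigma^{k-1}+\eta/\sigma).$$
The choice of $\alpha$ ensures $\sigma^{2k-2}\le\sigma^{2z-2}/\nu=\nu^{-\Phi(c)}$. By Markov's inequality, $\Delta(\hat y)\le B\nu^{-\Phi(c)}$ with probability tending to one. The epoch lengths are deterministic and equal to $\nu^{1+o(1)}$, so $s(SR)\le-\Phi(c)$. □

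Table 1 lists two consequences. Their optimality is proved in the next section.

**Table 1.** Optimal slopes on $\mathcal F_k$, for any $k\ge2$. INOA obtains $s(SR)=-1$ at $z=1$.

| Noise model | Best $s(SR)$ for $z=1$ | $s(CR)=0$ is attainable exactly when |
|---|---|---|
| $(M_2)$ | $-1$ | $z\ge1$ |
| $(M_p)$, $2<p\le\infty$ | $-1-\min(1-2/p,\,2/d)$ | $z\ge\max(2/p,\,d/(d+2))$ |
| $(K)$, or Gaussian | $-1-2/d$ | $z\ge d/(d+2)$ |

## 4. Lower Bounds

**Theorem 4.1.** *Fix $d,k,z$ and a noise model. Let $c\ge0$ and $r>\Phi(c)$. For every algorithm there is a problem of the model on which*
$$s(CR)\ge c\qquad\text{or}\qquad s(SR)\ge-r .$$
*This problem has $F\in\mathcal F_k$, $F^*=0$ and $I\preceq\nabla^2F\preceq3I$. In model $(K)$ its noise is Gaussian, with variance possibly zero at some points.*

**Organization of the proof.** We define the problem outside a decreasing sequence of balls. At each stage we place the next ball where the algorithm is unlikely to evaluate before a chosen time. Later choices inside that ball then cannot undo the failure at that time.

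**Proof.** Since $r(2-z)>1+\kappa$, at least one of the following cases holds. Fix one that does.

- **Case A:** $r(2-z)>1+2z/d$.
- **Case B:** the model is $(M_p)$ and $r(2-z)>2/p'$, where $1/p+1/p'=1$.

Let $\Lambda$ be standard Gaussian in model $(K)$. In model $(M_p)$, let it have density $\cos^2(\pi t/2)$ on $[-1,1]$. Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The square root of either density is absolutely continuous with derivative in $L^2(\mathbb R)$. Hence, for $s>0$,
$$H^2(\mu+s\Lambda,\ \mu'+s\Lambda)\le C(\mu-\mu')^2/s^2.\tag{12}$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $\mathcal B(0,1/2)$ and to $0$ outside $\mathcal B(0,1)$. Fix $\lambda\in(0,1/(k-1))$. If $z<1$ and $r>(k-1)/(k-z)$, take $\lambda$ close enough to $1/(k-1)$ that
$$r\,(1+\lambda(1-z))>1.\tag{13}$$

**Step 1: one stage of the construction.** After stage $j$ we will have:

- a smooth function $F_j$ on $\mathcal D$;
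- a closed ball $\mathcal B_j=\mathcal B(\theta_j,h_j)$ on which $F_j(x)=\|x-\theta_j\|^2$;
- for each $x\notin\mathcal B_j$, a law for the evaluation at $x$, with mean $F_j(x)$.

Initially $\theta_0$ is the center of $\mathcal D$, $h_0=1/4$ and $F_0(x)=\|x-\theta_0\|^2$. Evaluations outside $\mathcal B_0$ are exact.

At stage $j\ge1$, write $\theta=\theta_{j-1}$. For a large integer $n$, put
$$\varepsilon=n^{-r/2},\qquad R=\varepsilon^\lambda,\qquad h=\varepsilon\,(n\log n)^{-1/d}.$$
For $n$ large, $4\varepsilon\le R\le h_{j-1}/2$ and $h\le\varepsilon/(2\log n)\le\varepsilon/2$. For $\|v\|\le\varepsilon$, define $\mathcal B^v=\mathcal B(\theta+v,h)$ and
$$F^v(x)=F_{j-1}(x)+\big(\|v\|^2-2\langle v,x-\theta\rangle\big)\,\chi\big((x-\theta)/R\big).$$
Then $F^v(x)=\|x-\theta-v\|^2$ on $\mathcal B(\theta,2\varepsilon)$. Also $\|F^v-F_{j-1}\|_{C^k}\le C\varepsilon R^{1-k}$, which tends to zero as $n\to\infty$. Here derivatives are measured in operator norm.

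We define a reference family of laws $P^\circ$, independent of $v$, and alternatives $P^v$. Outside $\mathcal B_{j-1}$ they all use the laws already fixed. Inside, with $w(x)=\|x-\theta-v\|^{(2-z)p'}$, they are as follows.

| Region | $P^\circ_x$ | $P^v_x$, for $x\notin\mathcal B^v$ |
|---|---|---|
| $\mathcal B_{j-1}\setminus\mathcal B(\theta,2\varepsilon)$ | $F_{j-1}(x)+\lVert x-\theta\rVert^z\Lambda$ | $F^v(x)+\lVert x-\theta\rVert^z\Lambda$ |
| $\mathcal B(\theta,2\varepsilon)$, Case A | $F_{j-1}(x)+h^z\Lambda$ | $F^v(x)+h^z\Lambda$ |
| $\mathcal B(\theta,2\varepsilon)$, Case B | $0$ | $F^v(x)/w(x)$ with probability $w(x)$, otherwise $0$ |

On $\mathcal B^v$ we provisionally set $P^v_x=P^\circ_x$. These auxiliary families need not belong to the model.

**Step 2: the alternatives are indistinguishable from the reference.** All estimates in this step are uniform in $v$. For $x\in\mathcal B(\theta,2\varepsilon)$,
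$$H^2(P^\circ_x,P^v_x)\le\begin{cases}C\varepsilon^4h^{-2z}=Cn^{-r(2-z)}(n\log n)^{2z/d}&\text{in Case A},\\ (3\varepsilon)^{(2-z)p'}=Cn^{-r(2-z)p'/2}&\text{in Case B}.\end{cases}$$
The first line uses Eq. 12, and the second uses $1-\sqrt{1-w}\le w$. In each case the bound is $o(1/n)$.

For $2\varepsilon<\|x-\theta\|\le R$, the two means differ by at most $3\varepsilon\|x-\theta\|$. Eq. 12 gives
$$H^2(P^\circ_x,P^v_x)\le C\varepsilon^2\|x-\theta\|^{2-2z}.\tag{14}$$
At distances greater than $R$ the laws coincide.

Run the algorithm for $n$ evaluations, but interrupt it just before any evaluation that would make
$$\sum_t\|x_t-\theta\|^2\,\mathbf 1\{\|x_t-\theta\|>2\varepsilon\}$$
exceed $n^c$. Consider the sum of the bounds in Eq. 14 over the evaluations of this run that fall in the annulus.

If $z\ge1$, this sum is at most $Cn\varepsilon^{4-2z}=Cn^{1-r(2-z)}=o(1)$. If $z<1$, Hölder's inequality and the bound $\|x_t-\theta\|\le R$ show that it is at most
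$$Cn^{-r}\min\big(n^{z+(1-z)c},\ nR^{2-2z}\big).$$
This is also $o(1)$, because $r>\Phi(c)$ implies that either $r>z+(1-z)c$ or Eq. 13 holds.

By Lemma B.3, the laws of the run under $P^\circ$ and $P^v$ are at total variation distance $o(1)$.

**Step 3: hiding the next ball.** Let $A^v$ be the event that both of the following hold:

- the run makes no evaluation in $\mathcal B^v$;
- the run is interrupted, or $\|\tilde x_n-\theta-v\|>\varepsilon/\log n$.

Draw $v$ uniformly in $\mathcal B(0,\varepsilon)$, independently of a run under $P^\circ$. Comparing volumes, $A^v$ fails with probability at most
$$n(h/\varepsilon)^d+(\log n)^{-d}\le2/\log n.$$
So some $v$ satisfies $P^\circ(A^v)\ge1-2/\log n$.

By Step 2, we can choose $n=n_j$, larger than all earlier choices, and then $v$, such that
$$P^v(A^v)\ge1-1/j\qquad\text{and}\qquad\|F^v-F_{j-1}\|_{C^k}\le2^{-j}.$$
Set $F_j=F^v$, $\theta_j=\theta+v$ and $h_j=h$, and keep the laws $P^v_x$ for $x\notin\mathcal B_j$. This completes the stage. Note that
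$$\mathcal B_j\subset\mathcal B(\theta_{j-1},3\varepsilon/2)\subset\mathcal B(\theta_{j-1},h_{j-1}/2).\tag{15}$$

**Step 4: the limit problem belongs to the model.** The balls shrink to a point $x^*$, where we set $f(x^*,\omega)=0$. The functions $F_j$ converge in $C^k$ to a function $F$ that equals $F_j$ outside $\mathcal B_j$ and satisfies $I\preceq\nabla^2F\preceq3I$.

Since $x^*\in\mathcal B_j$ for every $j$, passing to the limit gives $F(x^*)=0$ and $\nabla F(x^*)=0$. So $F$ is the mean of the evaluations, and Eq. 1 holds with $a=1/2$ and $b=3/2$.

In the notation of stage $j$, Eq. 15 at stages $j$ and $j+1$ gives
$$\|x-\theta\|>2\varepsilon\ \Longrightarrow\ \|x-x^*\|\ge\|x-\theta\|/4,\tag{16}$$
$$x\notin\mathcal B_j\ \Longrightarrow\ \|x-x^*\|\ge\|x-\theta_j\|/2\ge h_j/2.$$
The coefficients of $\Lambda$ are therefore at most $4^z\|x-x^*\|^z$. In Case B, the two-valued variable has $L^p$ norm
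$$F^v(x)\,w(x)^{-1/p'}=\|x-\theta_j\|^z\le2^z\|x-x^*\|^z,$$
and centering at most doubles this norm. The noise condition thus holds with one constant for all stages. Model $(K)$ uses only Case A, so there the noise is Gaussian.

**Step 5: the slopes.** The limit problem agrees with the family $P^v$ of stage $j$ outside $\mathcal B_j$. The event $A^v$ excludes evaluations in $\mathcal B_j$, so its probability is still at least $1-1/j$.

Suppose $A^v$ occurs. If the run is interrupted, Eq. 16 shows that the uninterrupted algorithm has $\sum_{t\le n_j}\Delta(x_t)\ge n_j^c/32$. Otherwise $\|\tilde x_{n_j}-x^*\|\ge\varepsilon/(2\log n_j)$, and so $\Delta(\tilde x_{n_j})\ge n_j^{-r}/(8\log^2n_j)$.

Since $\delta<1/2$, one of these two regret inequalities has probability greater than $\delta$ for infinitely many $j$. This gives $s(CR)\ge c$ or $s(SR)\ge-r$. □

**Proof of necessity in Theorem 1.1.** Suppose an algorithm has $s(CR)\le c$ and $s(SR)\le-r$ on all problems of the kind described in Theorem 4.1. If $r>\Phi(c)$, continuity gives $c'>c$ and $r'<r$ with $r'>\Phi(c')$. This contradicts Theorem 4.1, so $r\le\Phi(c)$.

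Now keep the search points and recommend their average. By convexity, the new algorithm has $SR_n\le CR_n/n$, hence $s(SR)\le c-1$. Applying the first part to it gives
$$1-c\le\Phi(c)\le\max(\gamma,\ z+(1-z)c).$$
Either $c\ge1-\gamma$, or $c\ge1-1/(2-z)\ge1-\gamma$. □

## 5. Conclusion and further work

Theorem 1.1 gives the attainable regret slopes for every $z<2$ in the variance model of Astete-Morales et al. (2016), and in its refinements by higher moments. Their slope $-1$ for $z=1$ is optimal when only the variance is controlled, with no locality assumption on the algorithm. Controlling any higher moment at the same scale allows a polynomial improvement, and bounded cumulative regret.

The theorem also locates the tradeoff between the two regrets that they observe at $z=0$. The two optimal slopes are incompatible exactly when $z<1$ and $\gamma<(k-1)/(k-z)$.

**Further work.** Our results concern slopes in fixed dimension. The constants of QPA grow at least exponentially with $d$, and we have not optimized logarithmic factors. In particular, the exact order of cumulative regret at $\gamma=1$ is not determined here. The tournament needs repeated evaluations at a point to have the same law, so it does not cover noise that depends on the past. Finally, the hard problems of Section 4 have a discontinuous noise level, and regularity of that level might allow faster rates.

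## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $F$, $\Delta$, $\xi_x$ | mean objective, regret of a point, noise at $x$ |
| $z$, $p$, $k$ | noise decay exponent, moment order, smoothness order |
| $\kappa$, $\gamma$, $\Phi$ | exponents defined in Section 1.4 |
| $J$, $N=2^{dJ}$, $L$ | tournament depth, number of entrants, confidence parameter |
| $Z_x$, $q_x$ | absolute difference of two evaluations, its upper quantile function |
| $T_j$, $S$, $W$, $U$ | test result, final score, error width, pessimistic estimate |
| $\mathcal B(y,R)$ | closed Euclidean ball |

## Appendix B. Lemmas for Sections 2.2 and 4

**Lemma B.1 (Tests).** *Conditionally on the past, each test is correct with probability at least $1-2e^{-L}$.*

**Proof.** For every $u$, we have $\mathbb P(Z_x>q_x(u))\le u\le\mathbb P(Z_x\ge q_x(u))$.

The number of copies that are at least $q_x(u_j)$ is binomial with mean at least $4L$. By Chernoff's bound, it is below $L$ with probability at most $e^{-9L/8}$.

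The number of copies that exceed $q_x(u_j/32)$ is binomial with mean at most $L/8$. It reaches $L$ with probability at most $(e/8)^L\le e^{-L}$. Outside these two events the test is correct. □

**Lemma B.2 (Estimation at the champion).** *Fix $p\in[2,\infty]$. Condition on the tests, and suppose they are all correct. Then Eq. 6 holds with probability at least $1-e^{-L}$.*

**Proof.** Let $Y=f(\hat x,\omega)$, $Z=Z_{\hat x}$ and $q=q_{\hat x}$. Let $m$ be a median of $Y$. An independent copy of $Y$ is at most $m$ with probability at least $1/2$, and likewise at least $m$. Hence
$$\mathbb P(|Y-m|>t)\le2\,\mathbb P(Z>t)\qquad(t\ge0).$$
Put $\tau=q(u_J)$, and let $Y'$ be the projection of $Y$ onto $[m-\tau,m+\tau]$. Then $\mathbb P(Y\ne Y')\le2u_J=1/(16N)$. Integrating the tail bound and applying Hölder's inequality,
$$|\mathbb EY-\mathbb EY'|\le2\,\mathbb E(Z-\tau)_+\le2\|Z\|_p\,u_J^{1-1/p}\le4\|\xi_{\hat x}\|_p\,N^{1/p-1}.$$
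With $u_{-1}=1$, the monotonicity of $q$ gives
$$\operatorname{Var}Y'\le2\,\mathbb E\min(Z,\tau)^2=2\int_0^1\min(q(u),\tau)^2\,du\le2\sum_{j=0}^Ju_{j-1}\,q(u_j)^2.$$
The champion was tested at every level, so $q(u_j)^2\le T_j(\hat x)^2\le2^{dj}S$. Also $u_{j-1}\le2^d2^{-dj}$. Therefore
$$\operatorname{Var}Y'\le2^{d+1}(J+1)S=NW^2/16.$$

In a given block, the projection changes some value with probability at most $1/16$. By Chebyshev's inequality, the average of the projected values is more than $W$ away from $\mathbb EY'$ with probability at most $1/16$. Each block average thus satisfies the bound in Eq. 6 with probability at least $7/8$.

The median can violate this bound only if at least $2L$ of the $4L$ blocks do. By Hoeffding's inequality, this has probability at most $e^{-9L/8}$. □

**Lemma B.3 (Adaptive Hellinger bound).** *Suppose $H^2(P_x,P'_x)\le g(x)$ for all $x$. Consider an algorithm that makes at most $n$ evaluations and satisfies $\sum_tg(x_t)\le\eta<1$ on every run. Then the laws of its run under $P$ and $P'$ are at total variation distance at most $\sqrt{2\eta}$.*

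**Proof.** This is the standard chain argument. Condition on the internal randomness. We show by induction on $n$ that the affinity $1-H^2$ between the two laws is at least $1-\eta$.

The claim is clear if no evaluation is made. Otherwise $x_1$ is deterministic. After any first observation, the rest of the run is an algorithm with budget $\eta-g(x_1)$. The affinity is therefore at least
$$(1-g(x_1))\,(1-\eta+g(x_1))\ge1-\eta.$$
Total variation distance is at most $\sqrt{2H^2}$, and averaging over the internal randomness completes the proof. □
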